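\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\fa}{\hat f_{\mathrm{anc}}}
\newcommand{\pen}{\operatorname{pen}}

\title{On the Minimax Rate of Classification over Piecewise Besov Spaces,\\ and Trees That Attain It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal classification trees minimize the training error under a budget, or a penalty, on the number of leaves. Xu, Ghosh and Tan bounded their excess risk over piecewise sparse heterogeneous anisotropic Besov (PSHAB) spaces under Tsybakov's margin condition, and conjectured that the bounds are minimax. We determine the minimax risk over these spaces up to logarithmic factors, for every margin exponent, every integrability index $p\ge1$, and regular pieces of unequal volume, radius and smoothness. The conjecture is true for equal pieces and false in general. The fault lies with the estimator: already on the line, there are classes of minimax risk $\widetilde O(n^{-1/3})$ on which the optimal tree has excess risk $\widetilde\Omega(n^{-1/4})$ for every number of leaves. We remove the defect by charging each leaf for its disagreements with a tree fitted to earlier data. The objective remains a sum over leaves, and the estimator obeys an assumption-free oracle inequality in which every leaf has its own margin level. It attains the minimax rate without knowing the class. We also find the minimax rate for design densities that are bounded below. There, classification trees adapt to smoothness of order up to two, and the margin condition removes sufficiently smooth coordinates from the rate.
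\end{abstract}

\section{Introduction}

Decision trees can now be fitted by exact optimization, and much of the work on doing so concerns classification \citep{bd17,lin20}. The usual objective is the number of training errors, with the number of leaves constrained or penalized. We call its solutions empirical risk minimization (ERM) trees. The main statistical argument for them is spatial adaptivity: a tree can be fine where the problem is intricate and coarse elsewhere.

\citet{xgt26} gave this argument a precise form. They introduced PSHAB spaces, in which the domain is divided into pieces with their own relevant coordinates, smoothness and Besov radius. They proved risk bounds for ERM trees that are explicit in the volumes and radii of the pieces. For classification, they obtained a matching lower bound for H\"older pieces of comparable volume and radius, and conjectured that their bounds are rate-optimal beyond this case.

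Three questions remain. First, the minimax risk is unknown for unequal pieces, which is where spatial adaptivity matters most. Second, the fast rates available for trees require the Besov space to consist of continuous functions \citep{bcdd14,xgt26}. This excludes bounded variation and the other strongly inhomogeneous classes for which Besov spaces are used. Third, the theory for trees with constant leaves stops at smoothness one, by analogy with regression. We address all three.

Our first result is a formula for the minimax risk over a PSHAB space (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It is sharp up to logarithms when the pieces are not thin in their relevant coordinates and each is defined by polylogarithmically many coordinates. It is new even for one piece. With $s$ relevant coordinates, harmonic smoothness $\bar\alpha$, margin exponent $\rho$ and a bounded design density, the rate is
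\[
n^{-\frac{(1+\rho)\bar\alpha}{s+2\bar\alpha+\rho\max\{\bar\alpha,\,s/p\}}}.
\]
Thus the exponent has an elbow at $p=s/\bar\alpha$, exactly where the earlier results stop.

Second, ERM trees do not attain the minimax risk. On unequal pieces they can lose a power of $n$, even if an oracle chooses the number of leaves after seeing the data (Theorem~\ref{thm:erm}). The reason is that a leaf fits more noise where the margin is small, so no single price per leaf suits the whole domain. We introduce \emph{anchored trees}, which learn a separate price for every leaf. Their oracle inequality (Theorem~\ref{thm:oracle}) holds for all distributions and yields the minimax rate with no tuning.

Finally, we treat densities bounded above and below (Theorem~\ref{thm:strong}). Trees are then minimax for smoothness below $2(1+\rho/p)/(1+\rho)$ when $\rho\le1$, and for all noncritical smoothness vectors when $\rho>1$. In the second case the Bayes classifier cannot depend on any coordinate of smoothness above $1/p+1/\rho$, so the minimax exponent jumps as $\rho$ grows.

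\section{Fundamentals of classification trees}

\subsection{Problem formulation}

The data are $n\ge2$ independent copies of $(X,Y)\in[0,1]^d\times\{0,1\}$, and $\mu$ is the law of $X$. Put $\eta(x)=\E\{Y\mid X=x\}$, $g=2\eta-1$ and $f^*=\one\{g\ge0\}$. A classifier $f$ has risk $R(f)=\mathbb P\{f(X)\ne Y\}$ and excess risk
\[
\cE(f)=R(f)-R(f^*)=\int|g|\,\one\{f\ne f^*\}\,d\mu .
\]

\begin{assumption}[Margin]\label{as:margin}
For some $\rho\ge0$, we have $\mu\{|g|\le t\}\le Mt^\rho$ for all $t>0$.
\end{assumption}

As in \citet{xgt26}, the set on the left includes $\{g=0\}$.

\begin{assumption}[Density]\label{as:density}
The law $\mu$ has a density with values (i) in $[0,c_{\max}]$, or (ii) in $[c_{\min},c_{\max}]$ with $c_{\min}>0$.
\end{assumption}

\subsection{Notation}

We write $|A|$ for Lebesgue measure and use $1/0=\infty$. A \emph{cell} is a product of intervals, and $k(A)$ is the number of coordinates in which the cell $A$ is not all of $[0,1]$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on the sparsity, smoothness, integrability, margin and density parameters. They do not depend on $n$, on $d$, or on the number and volumes of the pieces. They depend on a Besov radius only where we call it fixed.

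\subsection{Decision trees}

A \emph{tree} $T$ divides $[0,1]^d$ by recursive splits $x_j\le\xi$ and gives each leaf $A$ a label $c_A\in\{0,1\}$. We identify it with its classifier and write $A\in T$ for its leaves.

\begin{definition}[ERM trees]
An ERM tree $\hat f_L$ is any minimizer of the training error among trees with at most $L$ leaves whose thresholds are observed covariate values.
\end{definition}

A minimizer of the training error plus any nondecreasing function of the number of leaves is an $\hat f_L$ for some random $L$.

\begin{definition}[Anchored trees]\label{def:anchored}
Fix $u\ge0$ and put $\tau(A)=28\{(k(A)+1)\log(nd)+u\}$. Take disjoint blocks $I_1,\dots,I_J$ of the sample with sizes $n_j=2^{j-1}$, where $J=\lfloor\log_2(n+1)\rfloor$. Let $f_0\equiv0$. For $j=1,\dots,J$, let $f_j$ minimize, over all trees $T$,
\begin{equation}\label{eq:objective}
\sum_{A\in T}\Big[\#\{i\in I_j:X_i\in A,\,Y_i\ne c_A\}+\sqrt{2\tau(A)\,\#\{i\in I_j:X_i\in A,\,f_{j-1}(X_i)\ne c_A\}}+2\tau(A)\Big].
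\end{equation}
The anchored tree is $\fa=f_J$. Unless stated otherwise, $u=\log n$.
\end{definition}

\begin{remark}[Computation]
The objective \eqref{eq:objective} is additive over leaves. Each round can therefore be solved by the dynamic programming recursion over cells that is used for penalized ERM trees. The output is a single ordinary tree.
\end{remark}

\section{Oracle inequality}

\begin{theorem}[Leafwise margin adaptation]\label{thm:oracle}
For every distribution of $(X,Y)$, with probability at least $1-e^{-u}$, every tree $T$ and every $0<\delta\le1/4$ satisfy
\begin{equation}\label{eq:oracle}
\cE(\fa)\le\frac{1+\delta}{1-\delta}\,\cE(T)+\sum_{A\in T}\ \inf_{0<h\le1}\Big\{2\delta h\,\mu\big(A\cap\{|g|<h\}\big)+\frac{81\,\tau(A)}{\delta hn}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}[Understanding the bound]
Fix $\delta$. A leaf on which $|g|\ge m$ costs $O(\tau(A)/(nm))$. No leaf costs more than $O(\sqrt{\mu(A)\tau(A)/n}+\tau(A)/n)$. A noisy region therefore does not raise the price of leaves elsewhere.
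\end{remark}

\begin{remark}[Comparison with related work]
Under Assumption~\ref{as:margin}, Theorem~3.8 of \citet{xgt26} gives, with probability at least $1-e^{-u}$ and for all $L\le n$,
\begin{equation}\label{eq:xgt}
\cE(\hat f_L)\lesssim\inf_{T\text{ with at most }L\text{ leaves}}\cE(T)+\Big(\frac{L\log(nd)+u}{n}\Big)^{\frac{1+\rho}{2+\rho}}.
\end{equation}
A common value of $h$ in \eqref{eq:oracle} gives this bound with $\sum_A\tau(A)$ in place of $L\log(nd)+u$. For $u=\log n$ the loss is a factor of order $1+\max_Ak(A)$, and in exchange the estimator needs neither $L$ nor $\rho$. Choosing $h$ of order $\sqrt{\tau(A)/(n\mu(A))}$ gives the square-root bound that \citet{sn06} proved for dyadic trees, which never falls below $n^{-1/2}$. Our penalty is theirs, with the mass of a leaf replaced by its mass of disagreement with the anchor $f_{j-1}$.
\end{remark}

\section{Piecewise sparse heterogeneous anisotropic Besov spaces}

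For a function $F$ on a cell $G$, let $\omega^{[r]}_j(F,t)$ be the largest $L^p$ norm of an $r$-th difference $\Delta^r_{ve_j}F$ with $0<v\le t$, taken where the difference is defined. For $\ba\in(0,\infty)^d$ and $r_j=\lfloor\alpha_j\rfloor+1$, put
\[
\|F\|_{B^{\ba}_{p,q}(G)}=\|F\|_{L^p(G)}+\sum_j\big\|t^{-\alpha_j}\omega^{[r_j]}_j(F,t)\big\|_{L^q((0,\infty),\,dt/t)} .
\]
In particular $\omega_j^{[r_j]}(F,t)\lesssim t^{\alpha_j}\|F\|_{B^{\ba}_{p,q}(G)}$.

\begin{definition}[PSHAB space; \citealp{xgt26}]
Let $G_1,\dots,G_B$ be the leaves of a tree. Give piece $b$ a set of coordinates $S_b$, a smoothness vector $\ba_b$ and a radius $\Lambda_b$. The class $\cB$ consists of the functions $\eta:[0,1]^d\to[0,1]$ whose restriction to each $G_b$ depends only on $x_{S_b}$ and has $B^{\ba_b}_{p,q}(G_b)$ norm at most $\Lambda_b$.
\end{definition}

The original definition also takes a union over $(S_b,\ba_b)$. Our estimator does not use these parameters, so the rate over a union is the largest rate of a member.

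\begin{definition}[Auxiliary quantities]\label{def:psi}
For each piece put
\[
w_b=|G_b|,\qquad\lambda_b=\Lambda_bw_b^{-1/p},\qquad\frac1{\beta_b}=\sum_{j\in S_b}\frac1{\alpha_{bj}},\qquad\pi_b=\min\Big\{p,\frac1{\beta_b}\Big\},
\]
and let $t_b=\{\lambda_b(nw_b)^{-\beta_b}\}^{1/(1+2\beta_b)}$. Define
\begin{equation}\label{eq:psi}
V_b(h)=w_b\min\Big\{1,\Big(\frac{t_b}{h}\Big)^{(1+2\beta_b)\pi_b}\Big\},\qquad V=\sum_{b=1}^BV_b,\qquad\psi_n=\sup_{0<h\le1}h\min\{h^\rho,V(h)\}.
\end{equation}
\end{definition}

Here $t_b$ is the usual accuracy with which $\eta$ can be estimated on $G_b$. The quantity $V(h)$ is the largest mass on which $|g|$ can be of order $h$ while its sign remains undetectable. The margin condition caps that mass at order $h^\rho$.

\begin{assumption}[Parameter regularity]\label{as:reg}
For every $b$, we have $1\le|S_b|\le s$, $\lambda_b\ge1$ and $nw_b\ge1$. The $\alpha_{bj}$ lie in a fixed finite subset of $(0,1]$.
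\end{assumption}

The condition $\lambda_b\ge1$ says that piece $b$ admits every constant value in $[0,1]$.

\section{Approximation bounds}\label{sec:approx}

In this section $g:[0,1]^s\to[-1,1]$, $f^*=\one\{g\ge0\}$ and $1\le p\le\infty$. Integrals are with respect to Lebesgue measure. The proofs are in Appendix~\ref{app:approx}. The first bound controls errors above a margin level $h$ and does not require $g$ to be continuous.

\begin{theorem}[Approximation above a margin level]\label{thm:approx1}
Let $\ba\in(0,1]^s$, $1/\beta=\sum_j1/\alpha_j$ and $\pi=\min\{p,1/\beta\}$. Suppose that $\omega_j^{[r_j]}(g,t)\le\lambda t^{\alpha_j}$ for all $j$ and $t$, where $\lambda\ge1$. For an integer $K\ge1$ and $0<h\le1$, put $y=\lambda2^{-K\beta}/h$. Then some tree $T$ with at most $1+CK^{2+2\pi}2^Ky^\pi$ leaves satisfies
\[
\int_{|g|>2h}|g|\,\one\{T\ne f^*\}\lesssim K^\pi hy^\pi .
\]
\end{theorem}

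The second bound uses the margin condition geometrically. It applies to $\ba\in(0,\infty)^s$ whenever
\begin{equation}\label{eq:range}
\rho>1\qquad\text{or}\qquad\max_j\alpha_j<\frac{2(1+\rho/p)}{1+\rho}.
\end{equation}
Define the \emph{active coordinates} and their complexity by
\begin{equation}\label{eq:active}
S^\circ=\Big\{j:\alpha_j\le\frac1p+\frac1\rho\Big\},\qquad\Sigma=\Big(1+\frac\rho p\Big)\sum_{j\in S^\circ}\frac1{\alpha_j}.
\end{equation}

\begin{theorem}[Approximation of the Bayes classifier]\label{thm:approx2}
Let $g$ lie in a ball of fixed radius in $B^{\ba}_{p,q}([0,1]^s)$. Assume \eqref{eq:range}, and that $|\{|g|\le t\}|\le Mt^\rho$ for all $t>0$.
\begin{enumerate}
\item[(i)] The classifier $f^*$ agrees almost everywhere with a function of $x_{S^\circ}$.
\item[(ii)] For every $0<h\le1$, some tree $T$ with at most $1+Ch^{\rho-\Sigma}$ leaves has $\int|g|\,\one\{T\ne f^*\}\lesssim h^{1+\rho}$.
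\end{enumerate}
\end{theorem}

The proof does not approximate $g$ by a piecewise constant function, which would stop at smoothness one. It bounds the excess risk of a \emph{translate} of $f^*$, using an identity that involves only second differences of $g$.

\section{Ideal spatial adaptation}\label{sec:main}

The upper bounds of this section are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\subsection{The minimax risk over PSHAB spaces}

Let $\mathcal M_n(\cB)=\inf_{\hat f}\sup\E\,\cE(\hat f)$. The infimum is over all estimators. The supremum is over distributions with $\eta\in\cB$ that satisfy Assumptions~\ref{as:margin} and~\ref{as:density}(i).

\begin{theorem}[Upper bound for anchored trees]\label{thm:upper}
Grant Assumption~\ref{as:reg}, let $1\le p\le\infty$ and $0<q\le\infty$, and put $k_*=\max_bk(G_b)$. Each of these distributions satisfies
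\[
\E\,\cE(\fa)\lesssim(k_*+1)\log(nd)\,(\log n)^C\,\psi_n .
\]
\end{theorem}

Note that $k_*$ is at most $d$, and at most the depth of the tree that defines the pieces.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Grant Assumption~\ref{as:reg} and let $0<p,q\le\infty$. Suppose that the sides of each $G_b$ in the coordinates $S_b$ have length at least a fixed $c_0>0$. If $c_{\max}\ge4$ and $M$ exceeds a sufficiently large constant, then $\mathcal M_n(\cB)\gtrsim\psi_n$.
\end{theorem}

To compare with \citet[Section~6.2]{xgt26}, let all $\beta_b$ equal $\beta=\bar\alpha/s$. Up to logarithms, the bounds conjectured there to be optimal are
\begin{align}
&\Big\{\sum_b(\lambda_bw_b)^{\frac1{1+\beta}}\Big\}^{\frac{1+\beta}{1+2\beta}}n^{-\frac\beta{1+2\beta}}&&\text{for }\rho=0,\ p>1/(1+\beta),\label{eq:U0}\\
&h_\circ^{1+\rho},\quad\text{where }h_\circ=\Big(\frac1n\sum_b\lambda_b^{1/\beta}\Big)^{\frac\beta{1+(2+\rho)\beta}},&&\text{for }\rho>0,\ p>1/\beta,\ q\le p.\label{eq:U1}
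\end{align}

\begin{example}[Equal pieces]\label{ex:equal}
Let $w_b=1/B$, $\lambda_b=\lambda$ and $\lambda^{1/\beta}B\le n$. For $p>1/(1+\beta)$ the supremum in \eqref{eq:psi} is attained where $h^\rho=V(h)$, and
\[
\psi_n=\Big(\frac{\lambda^{1/\beta}B}{n}\Big)^{\frac{(1+\rho)\beta}{1+2\beta+\rho\max\{\beta,1/p\}}}.
\]
This equals \eqref{eq:U0} and \eqref{eq:U1} on their ranges, so the conjecture holds for equal pieces. For $\rho>0$ and $1\le p<1/\beta$, the rate is slower than \eqref{eq:U1} would suggest. The ball of $B^1_{1,\infty}$, which contains a bounded variation ball, has exponent $(1+\rho)/\{2+(1+\rho)s\}$. On equal pieces, ERM trees with a suitable $L$ also attain these rates up to logarithms; see Appendix~\ref{app:upper}.
\end{example}

\begin{example}[Unequal pieces]
If $p\ge1/\beta$ and $\max_bt_b\le h_\circ\le1$, then $V(h_\circ)=h_\circ^\rho$ and $\psi_n=h_\circ^{1+\rho}$. So \eqref{eq:U1} is minimax once $n$ is large enough in terms of the partition. If $\rho=0$, then $\psi_n$ is within a factor $C\log n$ of $\sum_bw_b\min\{t_b,1\}$. This can be polynomially smaller than \eqref{eq:U0}, as the next theorem shows.
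\end{example}

\subsection{Suboptimality of ERM trees}

\begin{theorem}[No leaf budget is minimax]\label{thm:erm}
Fix $\rho\ge0$ and $M,c_{\max}\ge1$. There are PSHAB classes $\cB_n$, with $d=1$, $p=q=\infty$ and all smoothness parameters and radii equal to one, such that
\[
\mathcal M_n(\cB_n)\lesssim n^{-1/3}(\log n)^C.
\]
However, for the uniform design and some $\eta\in\cB_n$ satisfying Assumption~\ref{as:margin}, with probability tending to one all ERM trees satisfy
\[
\min_{L\ge1}\cE(\hat f_L)\gtrsim n^{-\frac{1+\rho}{4+3\rho}}(\log n)^{-3}.
\]
\end{theorem}

\begin{remark}[Scope]
The theorem covers every penalty on the number of leaves and every way of tuning it, including cross-validation. The classes vary with $n$, since the issue is the dependence on the partition. For $\rho=0$, the bound \eqref{eq:U0} is of order $n^{-1/4}$ on $\cB_n$. It is thus sharp for ERM trees and not minimax. On the same distribution, the anchored tree has expected excess risk $O(n^{-1/2}\log n)$.
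\end{remark}

\subsection{Densities bounded away from zero}

\begin{theorem}[Minimax rate under a two-sided density bound]\label{thm:strong}
Let $\cB$ have one piece, of fixed radius $\Lambda\ge1$, with $s$ relevant coordinates of smoothness $\ba\in(0,\infty)^s$. Let $1\le p\le\infty$ and $0<q\le\infty$, and suppose that $S^\circ\ne\emptyset$.
\begin{enumerate}
\item[(i)] Under \eqref{eq:range} and Assumptions~\ref{as:margin} and~\ref{as:density}(ii), every $\eta\in\cB$ satisfies
\[
\E\,\cE(\fa)\lesssim\Big(\frac{\log(nd)}n\Big)^{\frac{1+\rho}{2+\Sigma}}.
\]
The same holds for $\hat f_L$ with a suitable $L$.
\item[(ii)] If no $\alpha_j$ equals $1/p+1/\rho$ and $M$ exceeds a sufficiently large constant, the minimax risk under the uniform design and Assumption~\ref{as:margin} is $\gtrsim n^{-(1+\rho)/(2+\Sigma)}$.
\end{enumerate}
\end{theorem}

If \eqref{eq:range} holds and $S^\circ=\emptyset$, the Bayes classifier is constant by Theorem~\ref{thm:approx2}(i).

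\begin{remark}[Dimension reduction by the margin]
For isotropic H\"older classes, the exponent is that of \citet{at07}. They also observed that a large $\rho$ prevents a H\"older function from crossing $1/2$. In an anisotropic class this happens one coordinate at a time. For $p=\infty$, $\ba=(1/4,1)$ and $\rho=2$, inserting the harmonic mean smoothness into their formula gives $n^{-3/7}$. The true rate is $n^{-1/2}$, up to logarithms.
\end{remark}

For $\rho=0$, Theorem~\ref{thm:strong} covers all smoothness below two. The next result shows that some restriction of this kind is necessary.

\begin{proposition}[Saturation]\label{prop:sat}
Let $s\ge2$, let $X$ be uniform on $[0,1]^s$, and let $g(x)=s^{-1}\sum_jx_j-1/2$. Every tree with at most $L$ leaves has excess risk $\gtrsim L^{-2/(s-1)}$.
\end{proposition}

This $g$ satisfies the margin condition for every $\rho\le1$. On H\"older classes, \citet[Theorem~3.3]{at07} attain $n^{-(1+\rho)\alpha/(2\alpha+s)}$. If $\alpha>2/(1+\rho)$ and $s$ is large, no tree with at most $n$ leaves can match that rate. So for $p=\infty$, the threshold in \eqref{eq:range} is the best one that does not depend on $s$.

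\section{Uniform concentration and derivation of the oracle inequality}

We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{bbl05}. Let a class of sets have shatter coefficient $\mathbb S$, let $P_m$ be the empirical measure of $m$ draws from $P$, and let $\kappa\ge4\{\log\mathbb S(2m)+\log(4/\epsilon)\}/m$. Then each of $P-P_m\le\sqrt{\kappa P}$ and $P_m-P\le\sqrt{\kappa P_m}$ holds over the class with probability at least $1-\epsilon$. Together they imply
\begin{equation}\label{eq:vc}
|\sqrt P-\sqrt{P_m}|\le\sqrt\kappa,\qquad|P-P_m|\le\sqrt{\kappa P_m}+\kappa .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{Step 1: Concentration.} Fix a round $j$ and condition on the earlier blocks. Consider the sets
\[
\{(x,y):x\in A,\ f_{j-1}(x)\ne c,\ y=c'\},\qquad c,c'\in\{0,1\},\quad k(A)\le k.
\]
They satisfy $\mathbb S(2n_j)\le4d^k(2n_j+1)^{2k}\le4(nd)^{4k}$. For $\epsilon=e^{-u}/(4nd)$,
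\[
\log\mathbb S(2n_j)+\log(4/\epsilon)\le(4k+7)\log(nd)+u.
\]
Take a union bound over $j\le J$, over $0\le k\le d$ and over the two inequalities. With probability at least $1-e^{-u}$, \eqref{eq:vc} holds for all these sets in all rounds, with $\kappa=\kappa_A=\tau(A)/n_j$. We work on this event.

\emph{Step 2: One round.} Let $R_j$ and $\mu_j$ be the empirical risk and covariate law of block $j$. For a leaf $A\in T$, let $D_A=A\cap\{f_{j-1}\ne c_A\}$. The objective \eqref{eq:objective} equals $n_j\{R_j(T)+\pen(T)\}$, where
\[
\pen(T)=\sum_{A\in T}\big\{\sqrt{2\kappa_A\mu_j(D_A)}+2\kappa_A\big\}.
\]
We have $R(T)-R(f_{j-1})=\sum_A[\mathbb P\{X\in D_A,Y\ne c_A\}-\mathbb P\{X\in D_A,Y=c_A\}]$, and likewise for $R_j$. By \eqref{eq:vc}, the population and empirical versions differ by at most $\pen(T)$. Applying this to $f_j$ and to $T$, and using the optimality of $f_j$, gives $R(f_j)\le R(T)+2\pen(T)$. The first part of \eqref{eq:vc} and the triangle inequality in $\mathbb R^2$ give $\sqrt{\mu_j(D_A)}\le\sqrt{\mu(D_A)}+\sqrt{2\kappa_A}$. Hence, for any levels $h_A\in(0,1]$,
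\[
\cE(f_j)\le\cE(T)+\sum_A\big\{2\sqrt{2\kappa_A\mu(D_A)}+8\kappa_A\big\}\le\cE(T)+\sum_A\Big\{\delta h_A\mu(D_A)+\frac{10\kappa_A}{\delta h_A}\Big\}.
\]

\emph{Step 3: Contraction.} On $D_A$, one of $T$ and $f_{j-1}$ differs from $f^*$. Since $h_A\le|g|+h_A\one\{|g|<h_A\}$,
\[
\sum_Ah_A\mu(D_A)\le\cE(T)+\cE(f_{j-1})+H,\qquad H=\sum_Ah_A\mu(A\cap\{|g|<h_A\}).
\]
Put $Q=\sum_A\tau(A)/(\delta h_An)$. As $n_J\ge n/4$, we obtain
\[
\cE(f_j)\le\delta\,\cE(f_{j-1})+(1+\delta)\cE(T)+\delta H+40\cdot2^{J-j}Q.
\]
Iterating gives
\[
\cE(f_J)\le\delta^J+\frac{(1+\delta)\cE(T)+\delta H}{1-\delta}+\frac{40Q}{1-2\delta}.
\]
Finally $\delta\le1/4$ and $\delta^J\le2/n\le Q$, which proves \eqref{eq:oracle}.
\end{proof}

\section{Conclusion}

Trees are rich enough for minimax classification over heterogeneous Besov classes, but the number of leaves is the wrong measure of their complexity under zero-one loss. Pricing each leaf by its disagreement with an earlier fit restores optimality and keeps the objective additive. We have not optimized logarithmic factors or the constant in $\tau(A)$. For $\rho\le1$, we have not located the exact saturation threshold in each fixed dimension.

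\appendix

\section{Proofs for Section~\ref{sec:approx}}\label{app:approx}

We use two classical facts for $p\ge1$, applied along a coordinate direction \citep[Chapters~2 and~6]{dl93}. Marchaud's inequality states that, for $k<r$ and $t\le1$,
\[
\omega^{[k]}_j(g,t)\lesssim t^k\Big\{\|g\|_p+\int_t^1\omega^{[r]}_j(g,v)\,v^{-k-1}dv\Big\}.
\]
Whitney's theorem, in averaged form, states that the $L^2$ projection $P$ of a function $F$ on $[0,r]$ onto affine functions satisfies
\[
\|F-P\|_{L^p[0,r]}^p\lesssim\frac1r\int_0^{r/2}\|\Delta_v^2F\|^p_{L^p[0,r-2v]}\,dv,
\]
with the usual change for $p=\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:approx1}]
Build nested grids with $2^k$ cells, $0\le k\le K$, as follows. If the current side lengths are $\ell_j$, halve a coordinate for which $\ell_j^{\alpha_j}$ is largest. These numbers stay within a factor two of each other. Their geometric mean with weights $\beta/\alpha_j$ is $2^{-k\beta}$, so $\ell_j^{\alpha_j}\le2^{1-k\beta}$.

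Let $g_k$ average $g$ over the cells of grid $k$. This operator is a product of one-dimensional averaging operators. Each is an $L^p$ contraction and moves $g$ by at most $2\omega^{[1]}_j(g,\ell_j)$. Hence
\[
\|g-g_k\|_\pi\le\|g-g_k\|_p\lesssim K\lambda2^{-k\beta},
\]
where the factor $K$ accounts for Marchaud's inequality when $\alpha_j=1$.

Call a cell of grid $k\ge1$ \emph{large} if $|g_k-g_{k-1}|>h/K$ on it. By Markov's inequality and $\beta\pi\le1$, their number is
\[
\lesssim2^k(K^2\lambda2^{-k\beta}/h)^\pi\le K^{2\pi}2^Ky^\pi .
\]
Let $\tilde g$ be $g_0$ plus the increments $g_k-g_{k-1}$ on large cells. Splitting all ancestors of large cells gives a tree on whose leaves $\tilde g$ is constant. There are $K$ levels and at most $K$ ancestors per cell, so $T=\one\{\tilde g\ge0\}$ has the stated size.

With $e=|g-g_K|$, we have $|g-\tilde g|\le h+e$. Where $T\ne f^*$ and $|g|>2h$, it follows that $e>h$ and $|g|\le2e$. The integral is therefore at most $2h^{1-\pi}\|e\|_\pi^\pi\lesssim K^\pi hy^\pi$.
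\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx2}]
Put
\[
\zeta=\frac\rho{1+\rho},\qquad\gamma_j=\frac{\alpha_j(1+\rho)}{1+\rho/p}=\frac{\alpha_j}{1-\zeta(1-1/p)}\ge\alpha_j .
\]
Then $j\in S^\circ$ exactly when $\zeta\gamma_j\le1$. We may assume that all $\gamma_j<2$. For $\rho\le1$ this is \eqref{eq:range}. For $\rho>1$ we have $1/\zeta<2$, and we lower each $\alpha_j$ with $j\notin S^\circ$ until $1/\zeta<\gamma_j<2$. This changes neither $S^\circ$ nor $\Sigma$. By Marchaud's inequality, $\omega_j^{[2]}(g,t)\lesssim t^{\alpha_j}$.

Extend $g$ evenly in each coordinate to the torus $(\mathbb R/2\mathbb Z)^s$, with normalized measure. Every set $E$ satisfies $\int_E|g|\ge t(|E|-Mt^\rho)$ for all $t>0$. Hence
\begin{equation}\label{eq:tsy}
|E|\lesssim\Big(\int_E|g|\Big)^\zeta,
\end{equation}
which is trivial for $\rho=0$. In Steps 1--3 we fix $j$, drop it from $\alpha_j$ and $\gamma_j$, and write $x+t$ for $x+te_j$.

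\emph{Step 1: Second differences.} We claim that for all $t,\varepsilon>0$, all sets $E$ and all shifts $z$,
\begin{equation}\label{eq:second}
\int_E|\Delta_t^2g(x+z)|\,dx\le\varepsilon\int_E|g|+C_\varepsilon t^\gamma .
\end{equation}
Since $g$ is bounded, we may take $t\le1/8$. It suffices to bound $|\Delta_t^2g|$ by the sum of a function of $L^p$ norm $O(t^\alpha)$ and a function of $L^1$ norm $O(t^\gamma)$. Indeed, H\"older's inequality then bounds the left side by $C(t^\alpha|E|^{1-1/p}+t^\gamma)$, and \eqref{eq:tsy} and Young's inequality give \eqref{eq:second}.

The differences that cross neither $x_j=0$ nor $x_j=1$ have $L^p$ norm $O(t^\alpha)$. By symmetry it remains to treat those crossing $x_j=0$. On each line in direction $j$, let $P_r$ be the affine projection of $g$ on $[0,r]$. Let $m_r$ be its slope, a function of the other coordinates. Whitney's theorem gives $\|g-P_r\|_{L^p(0\le x_j\le r)}\lesssim r^\alpha$, and therefore $\|m_r-m_{2r}\|_p\lesssim r^{\alpha-1-1/p}$. Also $|m_r|\lesssim1$ for $r>1/2$. Summing over dyadic scales gives
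\[
\|m_{2t}\|_p\lesssim t^{\alpha-1-1/p}\ \text{ if }\alpha<1+1/p,\qquad\|m_{2t}\|_p\lesssim\log(1/t)\ \text{ otherwise}.
\]
On $|x_j|\le2t$, the function $g$ is the even extension of $P_{2t}$ plus a remainder of $L^p$ norm $O(t^\alpha)$. The second difference of that extension is at most $2t|m_{2t}|$, on a strip of width $2t$. In the first case its $L^p$ norm is $O(t^\alpha)$. In the second case its $L^1$ norm is $O(t^2\log(1/t))=O(t^\gamma)$. This proves the claim.

\emph{Step 2: Translating the Bayes classifier.} Let $E_t=\{x:f^*(x)\ne f^*(x+t)\}$ and
\[
\Phi(t)=\int\Delta_tg\,\Delta_tf^*=\int_{E_t}|\Delta_tg|\ \ge\int_{E_t}|g| .
\]
Apply $(a+a')(b+b')+(a'-a)(b'-b)=2ab+2a'b'$ to two consecutive increments of $g$ and of $f^*$, and integrate. This gives
\[
4\Phi(t)-\Phi(2t)=\int\Delta_t^2g\;\Delta_t^2f^* .
\]
Since $|\Delta_t^2f^*(x)|\le\one_{E_t}(x)+\one_{E_t}(x+t)$, \eqref{eq:second} yields $(4-2\varepsilon)\Phi(t)\le\Phi(2t)+2C_\varepsilon t^\gamma$. Choose $\varepsilon$ with $4-2\varepsilon>2^\gamma$ and iterate. As $\Phi\le2$, we obtain
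\begin{equation}\label{eq:Phi}
\Phi(t)\lesssim t^\gamma,\qquad|E_t|\lesssim t^{\zeta\gamma},
\end{equation}
the second bound by \eqref{eq:tsy}. If $\zeta\gamma>1$, then $|E_t|\le m|E_{t/m}|\to0$ as $m\to\infty$. So $f^*$ is almost everywhere invariant under each translation in direction $j$. This proves (i).

\emph{Step 3: Large relative increments.} We show that
\begin{equation}\label{eq:rel}
\int_F|\Delta_tg|\lesssim|t|^\gamma,\qquad F=\{|g|\le s|\Delta_tg|\}.
\end{equation}
By evenness we may take $t>0$. Let $W(x)=\sum_{|i|\le2s}|\Delta_t^2g(x+it)|$. Each increment $\Delta_tg(x+it)$ with $|i|\le2s$ is within $W(x)$ of $\Delta_tg(x)$.

Suppose that $x\in F$ and $4W(x)<|\Delta_tg(x)|$. Then these increments share a sign and have size at least $\frac34|\Delta_tg(x)|$. So $g(x-2st)$ and $g(x+2st)$ have opposite signs and differ by at least $|\Delta_tg(x)|$. Such points contribute at most $\Phi(4st)$ to \eqref{eq:rel}.

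On the remainder $F'$ of $F$, we have $|\Delta_tg|\le4W$ and $|g|\le4sW$. With a small $\varepsilon$, \eqref{eq:second} gives $\int_{F'}W\le\frac12\int_{F'}W+Ct^\gamma$. This proves \eqref{eq:rel}.

\emph{Step 4: Arbitrary translations.} Move from $x$ to $x+z$ one coordinate at a time. Let $D$ be the largest absolute increment of $g$ along this path. If $f^*(x)\ne f^*(x+z)$, then $|g|\le sD$ at every vertex of the path. In particular, the step attaining $D$ starts in the corresponding set $F$. By \eqref{eq:rel},
\begin{equation}\label{eq:shift}
\int|g(x)|\,\one\{f^*(x)\ne f^*(x+z)\}\,dx\lesssim\sum_j|z_j|^{\gamma_j}.
\end{equation}

\emph{Step 5: The tree.} Regard $f^*$ as a function of $x_{S^\circ}$. Divide each coordinate $j\in S^\circ$ into $N_j=\lceil h^{-(1+\rho)/\gamma_j}\rceil$ equal intervals. The grid has $N\asymp h^{-\Sigma}$ cells. Choose a uniform random point in one cell, translate it to every cell, and label each cell by the value of $f^*$ at its point.

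For any $x$, the displacement to the point of its cell has density at most $2^s$ times the uniform density on $\prod_{j\in S^\circ}[-1/N_j,1/N_j]$. By \eqref{eq:shift}, the resulting classifier $T$ has $\E\int|g|\one\{T\ne f^*\}\lesssim h^{1+\rho}$. By \eqref{eq:Phi}, the expected number of adjacent pairs of cells with different labels is
\[
\lesssim N\sum_{j\in S^\circ}N_j^{-\zeta\gamma_j}\lesssim h^{\rho-\Sigma}.
\]
By Markov's inequality, some choice of the point satisfies both bounds up to a factor three.

Any box of grid cells on which $T$ is not constant contains such a pair. Split the box along the common face of the pair, and recurse. Every split separates a new pair, so there are at most $Ch^{\rho-\Sigma}$ splits.
\end{proof}

\section{Proofs of the upper bounds in Section~\ref{sec:main}}\label{app:upper}

For a piece $b$ and $0<h\le1$, write
\[
N_b(h)=nw_bh^2,\qquad y_b(h)=\frac{\lambda_b}{hN_b(h)^{\beta_b}}=\Big(\frac{t_b}h\Big)^{1+2\beta_b}.
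\]
Then
\begin{equation}\label{eq:Vy}
V_b(h)=w_b\min\{1,y_b(h)^{\pi_b}\},\qquad N_b(h)\,y_b(h)^{1/\beta_b}=(\lambda_b/h)^{1/\beta_b}\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:Vy} and $\pi_b\le1/\beta_b$, we have $V_b(1)\ge\min\{w_b,1/n\}=1/n$. So $\psi_n\ge1/n$, and the failure event of Theorem~\ref{thm:oracle} is harmless. We may assume $\psi_n<1$. Put $h_*=\psi_n^{1/(1+\rho)}\ge1/n$. For $h>h_*$ we have $h^{1+\rho}>\psi_n$. The definition of $\psi_n$ and continuity then give
\begin{equation}\label{eq:weak}
hV(h)\le\psi_n\qquad\text{for }h_*\le h\le1 .
\end{equation}
Let $h_b=\max\{h_*,\min\{t_b,1\}\}$. We refine each piece and apply \eqref{eq:oracle} with $\delta=1/4$, using the level $h_b$ on the leaves in $G_b$. All these leaves will have $\tau(A)\lesssim\bar\tau:=(k_*+1)\log(nd)$. We claim that $G_b$ contributes at most
\begin{equation}\label{eq:piece}
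C\bar\tau(\log n)^C\,h_b\big[\mu(G_b\cap\{|g|\le2h_b\})+V_b(h_b)\big]
\end{equation}
to the right side of \eqref{eq:oracle}.

If $t_b>1$, keep $G_b$ as one leaf. It contributes $\lesssim w_b+\bar\tau/n\lesssim\bar\tau V_b(1)$.

If $t_b\le1$, then $y_b(h_b)\le1$. By \eqref{eq:Vy}, $N_b(h_b)\ge nh_b^2V_b(h_b)\ge1$. Rescale $G_b$ to the unit cube. The rescaled $g$ is a function of the coordinates $S_b$, with moduli at most $C\lambda_bt^{\alpha_{bj}}$. Apply Theorem~\ref{thm:approx1} with $h=h_b$ and $N_b(h_b)<2^K\le2N_b(h_b)$. The resulting tree has $\lesssim(\log n)^Cnh_b^2V_b(h_b)$ leaves. By Assumption~\ref{as:density}(i), its excess risk on $G_b\cap\{|g|>2h_b\}$ is $\lesssim(\log n)^Ch_bV_b(h_b)$. This proves \eqref{eq:piece}.

It remains to sum $h_b$ times the bracket. The pieces with $h_b=h_*$ give at most $Ch_*^{1+\rho}+h_*V(h_*)\lesssim\psi_n$, by Assumption~\ref{as:margin} and \eqref{eq:weak}. For any other piece the bracket is $\lesssim w_b$, and $V_b(h)=w_b$ for $h\le h_b$. Hence
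\[
\sum_{b:\,h_b>h_*}w_bh_b\le h_*V(h_*)+\int_{h_*}^1V(h)\,dh\le\psi_n(1+\log n).\qedhere
\]
\end{proof}

In Example~\ref{ex:equal}, all $h_b$ equal $h_*$. For $p\ge1$, the tree just built has $\lesssim nh_*^{2+\rho}(\log n)^C$ leaves and excess risk $\lesssim\psi_n(\log n)^C$. The statement there about ERM trees follows from \eqref{eq:xgt}.

\begin{proof}[Proof of Theorem~\ref{thm:strong}(i)]
The margin condition holds for Lebesgue measure with constant $M/c_{\min}$. Let $h=(\log(nd)/n)^{1/(2+\Sigma)}$, which we may assume is at most one. Since $S^\circ\ne\emptyset$, we have $\Sigma\ge\rho$. Theorem~\ref{thm:approx2} gives a tree with $L\lesssim h^{\rho-\Sigma}$ leaves, all with $k(A)\le s$, and with excess risk $\lesssim h^{1+\rho}$. Use the level $h$ on every leaf. The right side of \eqref{eq:oracle} is then
\[
\lesssim h^{1+\rho}+\frac{L\log(nd)}{nh}\lesssim h^{1+\rho},
\]
and so is that of \eqref{eq:xgt} with $u=\log n$. The failure probability $1/n$ is of smaller order.
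\end{proof}

\section{Proofs of lower bounds}\label{app:lower}

We use the following standard form of Assouad's method.

\begin{lemma}\label{lem:assouad}
Fix $\mu$. Let $g_\sigma=g_0+\sum_i\sigma_i\phi_i$ for signs $\sigma_i=\pm1$, where $g_0,\phi_1,\ph_2,\ldots$ are nonzero on disjoint sets, $\phi_i\ge0$ and $|g_\sigma|\le1/2$. If $n\int\phi_i^2\,d\mu\le1/8$ for all $i$, then every estimator has $\max_\sigma\E_\sigma\cE(\hat f)\ge\frac14\sum_i\int\phi_i\,d\mu$.
\end{lemma}

\begin{proof}
Flipping $\sigma_i$ changes the law of the sample by Kullback--Leibler divergence at most $4n\int\phi_i^2d\mu\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. So for uniformly random $\sigma$, each $x$ with $\phi_i(x)>0$ has $\hat f(x)\ne f^*(x)$ with probability at least $1/4$. Integrate against $|g_\sigma|\,d\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

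Fix $0<h\le1$. We show that $\mathcal M_n(\cB)\gtrsim h\min\{h^\rho,V(h)\}$.

\emph{Step 1: Size and number of bumps.} Fix a piece, omit the index from $\beta_b$ and $\lambda_b$, and write $N_0=N_b(h)$ and $y=y_b(h)$. If $p\ge1/\beta$ or $y\ge1$, set $N=m=(\lambda/h)^{1/\beta}$. Otherwise set $N=N_0$ and $m=N_0y^p$. In both cases \eqref{eq:Vy} gives
\begin{equation}\label{eq:Nm}
1\le m\le N,\qquad hN^\beta(m/N)^{1/p}=\lambda,\qquad\frac{mw_b}{\max\{N,N_0\}}=V_b(h).
\end{equation}

\emph{Step 2: The functions.} Let $z\in[0,1]^{S_b}$ be the rescaled relevant coordinates on $G_b$. Divide $[0,1/2]^{S_b}$ into a grid with $m_j=\lceil N^{\beta/\alpha_{bj}}\rceil$ intervals in coordinate $j$. It has between $N$ and $2^sN$ cells. In $\lfloor m\rfloor$ of them, place a rescaled copy $\phi_i$ of a fixed smooth bump. The bump has values in $[0,ch]$, is supported inside its cell, and equals $ch$ on the concentric cell with half the side lengths. We call that smaller cell its plateau. Let $g_0$ be $c$ times a fixed smooth increasing function of one $z_j$, equal to $0$ for $z_j\le1/2$ and to $1$ for $z_j\ge3/4$.

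For any signs, the sum of the bumps has
\[
\omega_j^{[r_j]}(\cdot,t)\lesssim ch(m/N)^{1/p}\min\{1,(m_jt)^{r_j}\}.
\]
Since $r_j>\alpha_{bj}$, its Besov seminorm in $z$ is $\lesssim ch(m/N)^{1/p}N^\beta=c\lambda$. That of $g_0$ is $\lesssim c\le c\lambda$. Undoing the rescaling multiplies seminorms by at most $w_b^{1/p}/c_0$. For small $c$, the function $\eta=(1+g_\sigma)/2$ thus has seminorms summing to at most $\Lambda_b/4$ on $G_b$. Its $L^p$ norm there is at most $\frac34w_b^{1/p}\le\frac34\Lambda_b$. Doing this on all pieces gives $\eta\in\cB$.

\emph{Step 3: The design.} Let $\theta=\min\{1,h^\rho/V(h)\}$. Each plateau in $G_b$ has volume at least $8^{-s}w_b/N$. Spread mass $8^{-s}\theta w_b/\max\{N,N_0\}$ uniformly on it. The density there is at most one, and the mass is at most $1/(nh^2)$. By \eqref{eq:Nm}, the total mass of all plateaus lies between $8^{-s}\theta V(h)/2$ and $h^\rho$.

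Spread the remaining mass uniformly over the parts $\{z_j\ge3/4\}$ of the pieces, where $g_0=c$. These have total volume $1/4$, so the density is at most four. Now $|g_\sigma|=ch$ on mass at most $h^\rho$, and $|g_\sigma|=c$ on the rest. So Assumption~\ref{as:margin} holds with $M=c^{-\rho}$. Finally $n\int\phi_i^2d\mu\le c^2\le1/8$, and Lemma~\ref{lem:assouad} gives risk $\gtrsim h\theta V(h)$. \qed

\subsection{Proof of Theorem~\ref{thm:erm}}

\emph{Step 1: The class.} Let $a=n^{-1/(4+3\rho)}$ and $B_0=2\lceil Kna^{2+\rho}\rceil$, where $K$ is a large absolute constant. Note that $B_0\to\infty$. From left to right, the pieces are an interval $G_1$ of length $a^\rho/2$, then $B_0$ equal \emph{short} intervals of total length $a^{1+\rho}$, and then the rest of $[0,1]$.

A short interval has $nw_b\asymp1/a$ and $t_b\asymp a^{1/3}$. So Assumption~\ref{as:reg} holds for large $n$. Since $hV_b(h)\le w_bt_b$,
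\[
\psi_n\le\sum_bw_bt_b\lesssim n^{-1/3}+a^{4/3+\rho}=2n^{-1/3}.
\]
Theorem~\ref{thm:upper} gives the first claim.

Let $g=a$ on $G_1$, let $g$ alternate between $1$ and $-1$ on the short intervals, and let $g=1$ on the last piece. Under the uniform design, Assumption~\ref{as:margin} holds with $M=1$. Labels outside $G_1$ are noiseless. Applying \eqref{eq:oracle} with level $a$ on $G_1$ and level $1$ elsewhere gives $\E\,\cE(\fa)\lesssim a^{2+\rho}\log n$, as stated in the remark after the theorem.

\emph{Step 2: Small trees.} Let $L\le B_0/4$. Group the short intervals into $B_0/2$ adjacent pairs. Any tree with at most $L$ leaves is constant on at least $B_0/4$ of the pairs. Its excess risk is therefore at least $a^{1+\rho}/4$.

\emph{Step 3: Larger trees can fit the noise.} Let $N$ be the number of observations in $G_1$. With probability tending to one, $na^\rho/4\le N\le na^\rho$, and the short intervals contain at most $2na^{1+\rho}$ observations. Condition on such covariates. Let $Z_1,\dots,Z_N$ be the values of $2Y-1$ in $G_1$, from left to right. They are independent signs with mean $a$.

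Let $m\in[B_0/16,N]$ be a power of two. Form $m$ consecutive blocks of $k=\lfloor N/m\rfloor$ signs, starting at $Z_1$. We have $ka^2\le8/K$. A block sum $U$ has $\E|U-\E U|\gtrsim\sqrt k$, by comparison of its second and fourth moments. So for large $K$ its negative part satisfies
\[
\E U_-\ge\tfrac12\E|U-\E U|-ka\gtrsim\sqrt k,\qquad\operatorname{Var}U_-\le k .
\]
By Chebyshev's inequality, the negative parts of the $m$ blocks sum to at least $2c_1\sqrt{mN}$, except with probability $O(1/m)$. Here $c_1$ is absolute and does not depend on $K$. By a union bound, this holds for all such $m$ with probability $1-O(1/B_0)$.

Now let $L>B_0/4$, and let $m$ be the largest power of two not exceeding $\min\{L-1,N\}$. For large $n$, we have $m\ge\min\{L,N\}/4\ge B_0/16$. Consider the tree with $m+1$ leaves that predicts $0$ on the blocks with negative sum and $1$ elsewhere. Its number of training errors is smaller than that of $f^*$ by at least
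\[
2c_1\sqrt{mN}-2na^{1+\rho}\ge c_1\sqrt{mN}.
\]
The inequality holds for large $K$, because $\sqrt{mN}\ge\sqrt{K/32}\,na^{1+\rho}$. Hence $\hat f_L$ gains at least as much over $f^*$. It cannot gain outside $G_1$, where $f^*$ makes no errors. So if $I$ indexes the observations in $G_1$ at which $\hat f_L=0$, then
\begin{equation}\label{eq:gain}
-\sum_{i\in I}Z_i\ge c_1\sqrt{mN}.
\end{equation}

\emph{Step 4: The cost of fitting the noise.} By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ every run of $r$ consecutive signs has sum at least $-\sqrt{6r\log n}$. The set $I$ consists of at most $\min\{L,N\}\le4m$ runs. By Cauchy--Schwarz, the left side of \eqref{eq:gain} is at most $\sqrt{24m\,\#I\log n}$. Hence $\#I\gtrsim na^\rho/\log n$.

Thresholds are observed values, so $\hat f_L$ is constant on each spacing $(X_{(i-1)},X_{(i)}]$ of the ordered sample, where $X_{(0)}=0$. A given spacing is shorter than $1/(n\log^2n)$ with probability at most $1/\log^2n$. By Markov's inequality, with probability tending to one only $o(na^\rho/\log n)$ of the first $\lfloor na^\rho\rfloor$ spacings are this short. So $\hat f_L=0$ on a subset of $G_1$ of length $\gtrsim a^\rho/\log^3n$, and
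\[
\cE(\hat f_L)\gtrsim a^{1+\rho}/\log^3n .
\]
None of the events used depends on $L$ or on the choice of minimizer. \qed

\subsection{Proof of Theorem~\ref{thm:strong}(ii)}

We use functions of $x_{S^\circ}$ only, and assume $1\in S^\circ$. Let $h=n^{-1/(2+\Sigma)}$, $v=h^\rho$ and $\ell_j=h^{(1+\rho/p)/\alpha_j}$. Then $\ell_1\le v$, because $1\in S^\circ$. Divide the slab $\{x_1\le v\}$ into congruent cells whose side in each coordinate $j\in S^\circ$ lies in $[\ell_j/2,\ell_j]$.

By hypothesis we can choose $b>0$ with $b\rho<1$ and $b+1/p>\alpha_j$ for all $j\in S^\circ$. On cell $i$, with rescaled coordinates $z$, put
\[
\phi_i=ch\prod_{j\in S^\circ}\{z_j(1-z_j)\}^b,
\]
and put $\phi_i=0$ elsewhere. Let $g_0=c(x_1-v)_+^b$.

\emph{Smoothness.} An $r$-th difference of $z_+^b$ with step $t$ is $O(t^b)$ for $|z|\le2rt$ and $O(t^r|z|^{b-r})$ elsewhere. Its $L^p$ norm on a bounded interval is thus $O(t^{\alpha'})$ for every $\alpha'<\min\{r,b+1/p\}$. The same holds for $\{z(1-z)\}_+^b$. For $r=r_j$ we may take $\alpha'>\alpha_j$. So $g_0$ has seminorm $O(c)$. Each difference involves at most $r_j+1$ bumps, so
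\[
\omega_j^{[r_j]}\Big(\sum_i\sigma_i\phi_i,t\Big)\lesssim chv^{1/p}\min\{1,(t/\ell_j)^{\alpha'}\}.
\]
Since $hv^{1/p}=\ell_j^{\alpha_j}$, this sum also has seminorm $O(c)$. Hence $(1+g_\sigma)/2\in\cB$ for small $c$.

\emph{Margin.} The function $\prod_j\{z_j(1-z_j)\}^{-b\rho}$ is integrable. By Markov's inequality, the set $\{|g_\sigma|\le t\}$ has volume $\lesssim v(t/(ch))^\rho=(t/c)^\rho$ inside the slab. Outside the slab its volume is at most $\min\{1,(t/c)^{1/b}\}\le(t/c)^\rho$.

\emph{Risk.} We have $n\int\phi_i^2\le c^2nh^{2+\Sigma}=c^2$ and $\sum_i\int\phi_i\asymp hv=h^{1+\rho}$. Lemma~\ref{lem:assouad} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:sat}}

Write $G(x)=\sum_jx_j-s/2$. For small $t$, the layer $H=\{t\le G\le2t\}$ has volume at least $ct$. A leaf $A$ labelled $0$ has excess risk $\gtrsim t|A\cap H|$.

Let $A$ be labelled $1$, with lower corner $a$, and put $D=-G(a)$. If $D\le2t$, then $A\cap H\subset a+[0,4t]^s$. If $D>2t$, the homothety with center $a$ and ratio $(D-t)/(D+2t)\ge1/4$ maps $A\cap H$ into $A\cap\{G\le-t\}$. In that case $A$ again has excess risk $\gtrsim t|A\cap H|$.

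The total is therefore $\gtrsim t\{ct-L(4t)^s\}$. Take $t$ to be a small multiple of $L^{-1/(s-1)}$. \qed

\section{Related work on classification rates and trees}

\paragraph{Minimax theory.} \citet{ya99} obtained classification rates for Besov and other classes without a margin condition. \citet{at07} obtained the fast rates for H\"older classes under both density assumptions, and our minimax lower bounds follow their use of Assouad's method. \citet{bcdd14} attained the bounded-density rate with dyadic trees for Besov classes that embed in the continuous functions. They reached smoothness two by cutting leaves with arbitrary hyperplanes. Theorem~\ref{thm:strong} uses coordinate splits only.

\paragraph{Penalties.} \citet{sn06} argued that penalties depending only on tree size are not spatially adaptive, by comparing the upper bounds that different penalties yield. Theorem~\ref{thm:erm} proves a lower bound for the estimators themselves. Adaptation to a margin condition attached to the whole distribution, or to each model, was developed by \citet{tv05}, \citet{ko06} and \citet{ab11}. Measuring losses relative to a predictor trained on earlier data is a device from PAC-Bayesian analysis \citep{mgg19}, which \citet{wu24} applied recursively on geometrically growing blocks. We apply it leaf by leaf.

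\paragraph{Approximation.} Thresholding increments and adding their ancestors, as in Theorem~\ref{thm:approx1}, is the tree approximation method of \citet{cddd01}. The identity for $\Phi$ in Appendix~\ref{app:approx} is a bilinear version of the doubling identity behind Marchaud's inequality. The last step of Theorem~\ref{thm:approx2}(i) is a classical criterion for constancy; see \citet{br02}.

\end{document}
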